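Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# GEOMETRIC CONVERGENCE TO REGULAR SADDLE POINTS ON POLYTOPES BY SWITCHING THE RATIO OF TWO STEPS

**Abstract.** In Dem'yanov's conditional gradient method, two players move toward their best replies with steps whose ratio is 2 or 1/2. We show that a suitable choice between these two ratios yields a geometric rate without strict concavity or convexity. We consider a concave-convex function with Lipschitz second derivatives on a product of polytopes, whose saddle point is strictly complementary and nondegenerate. An explicit rule then reaches gap $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, with constants depending on the problem. This covers every matrix game with a unique solution. If that solution is not pure, then with pure replies and a fixed ratio the gap from any nonoptimal start is at least of order $1/k$, however the steps are chosen.

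**1°. Statement of the problem.** Let $\Omega_X\subset E_n$ and $\Omega_Y\subset E_m$ be polytopes. Passing to their affine hulls, we assume that they have interior points. Let $f(X,Y)$ have Lipschitz second derivatives near $\Omega=\Omega_X\times\Omega_Y$, and let it be concave in $X$ and convex in $Y$ on $\Omega$. For $z=(X,Y)$ put

$$\psi(z)=\max_{\theta\in\Omega_X}f_X(z)^T(\theta-X),\qquad \chi(z)=\max_{\theta\in\Omega_Y}f_Y(z)^T(Y-\theta).\tag{1}$$

Points $\theta_1,\theta_2$ attaining these maxima are called **best replies** at $z$. The gap $H=\psi+\chi\ge0$ vanishes exactly at the saddle points ([1], Theorem 1). For bilinear $f$ it is the duality gap. We study the process

$$X_{k+1}=X_k+\alpha_k(\theta_{1k}-X_k),\qquad Y_{k+1}=Y_k+\beta_k(\theta_{2k}-Y_k),\tag{2}$$

where $\alpha_k,\beta_k\in[0,1]$ and $\theta_{1k},\theta_{2k}$ are arbitrary best replies at $z_k$. We write $H_k=H(z_k)$.

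Most work on (2) concerns equal steps. For an $n\times m$ matrix game and $\alpha_k=\beta_k=1/(k+1)$, the process is fictitious play, and $H_k=O(k^{-1/(n+m-2)})$ [2, 3]. Slow convergence does occur [4–6]. A nearly greedy common step is studied in [7]. For nonlinear problems, convergence with vanishing nonsummable steps is proved in [8]. Rates for prescribed steps on polytopes are obtained in [9], under assumptions beyond monotonicity. The geometric rates of [10] require either a strongly concave-convex function with weak coupling between $X$ and $Y$, or strongly convex sets on which the partial gradients do not vanish. Neither case includes matrix games.

Unequal steps were used by Dem'yanov [1], who took $\beta=2\alpha$ or $\beta=\alpha/2$ according to the sign of a mixed second derivative. He treated strictly concave-convex functions on strictly convex sets and gave no rate. A similar switch was later used to make gradient play converge in $2\times2$ games [11, 12]. Convergence of fictitious play with unequal learning rates is proved in [13].

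We ask whether switching the ratio can replace strict concavity and convexity, and whether it can give a rate that no fixed ratio gives. Both answers are affirmative for the following class of problems.

Let $z^*=(X^*,Y^*)$ be a saddle point, and let $F_X,F_Y$ be the faces formed by the best replies at $z^*$. We call $z^*$ **regular** if

1. $z^*$ lies in the relative interior of $F=F_X\times F_Y$;
2. the Hessian form of $f$ at $z^*$ is nondegenerate on the subspace $L$ parallel to $F$.

The blocks $f_{XX}$ and $f_{YY}$ may vanish. In particular, *the solution of a matrix game is regular whenever it is unique*. Indeed, a pure strategy that is a best reply to all optimal strategies of the opponent has positive weight in some optimal strategy [14], which gives condition 1. If $\zeta\in L$ were a nonzero vector in the kernel of the form, then $z^*+t\zeta$ would be another solution for small $t$. This gives condition 2.

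**2°.** Let $X$ and $Y$ first move continuously, with velocities $\alpha u$ and $\beta v$, where $u=\theta_1-X$ and $v=\theta_2-Y$. As in [1], put

$$A=u^Tf_{XX}u\le0,\qquad B=u^Tf_{XY}v,\qquad C=v^Tf_{YY}v\ge0.\tag{3}$$

Formal differentiation gives $\dot\psi=\alpha(A-\psi)+\beta B$ and $\dot\chi=-\beta(C+\chi)-\alpha B$. Thus $\dot H$ contains the term $(\beta-\alpha)B$ exploited in [1].

On polytopes the replies may change at every step, so what matters is the value of $B$ at the averaged replies. We observe it through $D=\psi-\chi$, whose derivative contains $(\alpha+\beta)B$. The ratio is chosen by comparing $D$ with a threshold that follows it, as in delta modulation.

Fix $a\in(0,1)$. All steps have the form

$$\alpha_k=\tau_k(1+\omega_k),\qquad\beta_k=\tau_k(1-\omega_k),\qquad\omega_k=\pm a.\tag{4}$$

For $a=1/3$ the ratios are exactly those of [1]. For small $a$ they are arbitrarily close to 1.

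Choose $d>0$, $h\in(0,1/2]$ and an integer $M\ge0$. From an arbitrary $z_{-M}\in\Omega$, make $M$ **preliminary steps** with $\tau_k=h$ and $\omega_k=a$. Then put $Z_0=D(z_0)$, and for $k\ge0$ set

$$e_k=D(z_k)-Z_k,\qquad \omega_k=\begin{cases}a,&e_k\ge0,\\-a,&e_k<0,\end{cases}\tag{5}$$

$$R_k=H_k+a|e_k|,\qquad\tau_k=h\min(1,R_k),\tag{6}$$

$$Z_{k+1}=Z_k+\tau_k(\omega_k-ds_k),\qquad s_k=(-1)^{\lfloor d^2hk\rfloor}.\tag{7}$$

Each step uses one best reply per player and no second derivatives. Apart from the current point and the counter, only the number $Z_k$ is stored.

**Theorem 1.** *Let $f$ have a regular saddle point. For every sufficiently small $d>0$ there are $h_0,K,\gamma>0$ such that, for all $h\le h_0$, all $M$, every initial point and every choice of best replies,*

$$H_k+|z_k-z^*|\le K\left(e^{-\gamma hk}+e^{-\gamma hM}\right),\qquad k\ge0.\tag{8}$$

*If $z^*$ is an interior point of $\Omega$, no preliminary steps are needed, and*

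$$H_k+|z_k-z^*|\le Ke^{-\gamma hk}H_0,\qquad k\ge0.\tag{9}$$

Taking $k=M$ in (8) gives accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Restarts remove the need to know suitable parameters.

**Corollary.** *There is a single rule for choosing steps of the form (4), using only the observed values of $\psi$ and $\chi$, with the following property. For every problem of 1° with a regular saddle point there are $K,\gamma>0$ such that $\min_{j\le k}H_j\le Ke^{-\gamma k}$ for all $k$. In particular, this holds in every matrix game with a unique solution.*

These statements are proved in 3° and 4°. Lower bounds are given in 5°.

**3°.** Let the saddle point be regular, and place the origin at it. Put

$$\nu_X(X)=-f_X(0)^TX,\qquad\nu_Y(Y)=f_Y(0)^TY,\qquad\nu=\nu_X+\nu_Y,\qquad G=f_{XY}(0).$$

The linear functions $\nu_X,\nu_Y$ are nonnegative on $\Omega_X,\Omega_Y$ and vanish there exactly on $F_X,F_Y$. Writing $z$ as a convex combination of vertices shows that $\operatorname{dist}(z,F)\le c\,\nu(z)$ on $\Omega$. Here and below, $c,c_1,c_2$ denote constants depending only on $f$, $\Omega$ and $a$.

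Denote the expressions maximized in (1) by $\psi_\theta(z)$ and $\chi_\theta(z)$. For $\xi\in F_X$ and $\eta\in F_Y$,

$$\begin{aligned}\psi_\xi(z)&=\xi^T\big(f_{XX}(0)X+GY\big)+\nu_X(X)+o(|z|),\\ \chi_\eta(z)&=-\eta^T\big(G^TX+f_{YY}(0)Y\big)+\nu_Y(Y)+o(|z|).\end{aligned}\tag{10}$$

**Lemma 1.** *There are $\kappa,\delta>0$ such that $H(z)\ge\kappa|z|$ on $\Omega$, and all best replies at $z$ lie in $F_X,F_Y$ whenever $H(z)\le2\delta$.*

**Proof.** Suppose that $z_i\to0$, $H(z_i)/|z_i|\to0$ and $z_i/|z_i|\to(x,y)$. Taking $\xi=0$ and $\eta=0$ in (10), we get $\nu(x,y)=0$, and hence $(x,y)\in L$.

Now (10) gives $\xi^T(f_{XX}(0)x+Gy)\le0$ for all $\xi\in F_X$. Since $0$ is relatively interior to $F_X$, equality holds throughout. The same argument applies to $F_Y$. Thus the unit vector $(x,y)$ lies in the kernel of the Hessian form on $L$, contrary to regularity.

This proves the first assertion near $0$. The set of saddle points is convex, so it consists of $0$ alone, and compactness extends the inequality to $\Omega$. The second assertion follows because a vertex that is not a best reply at $0$ is not one at nearby points. ∎

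We next pass from (2) to continuous time. Limits of this kind, and the differentiation of a maximum along them, are standard [15, 16]. We need a version in which a neighborhood of the saddle point is magnified at the same time.

Fix $T>0$. Consider a sequence of runs of (2), each of $\lceil T/h\rceil$ steps, with

$$\alpha_k=h\lambda r_k(1+\omega_k),\qquad\beta_k=h\lambda r_k(1-\omega_k),\qquad|\omega_k|\le a.$$

The positive numbers $h,\lambda$ depend on the run, with $h\to0$ and $\lambda\to\lambda_0\in[0,\infty)$. Assign time $t=hk$ to step $k$. Interpolate $z_k$ linearly, and $r_k,\omega_k$ as step functions. Assume that the initial values of $z/\lambda$ are bounded, and that the functions $r$ converge uniformly to a positive continuous function $r(t)$.

The functions $z/\lambda$, $\psi(z)/\lambda$, $\chi(z)/\lambda$ are then uniformly bounded and uniformly Lipschitz on $[0,T]$. Along a subsequence they converge uniformly to functions $\zeta=(x,y)$, $\hat\psi$, $\hat\chi$, while $\omega$ converges weakly* to a function with $|\omega(t)|\le a$. We call the result a **limit motion**.

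A hat always denotes the limit of a quantity divided by $\lambda$. Along a limit motion, $X,Y,\psi,\chi,H$ and the derivatives of $f$ are taken at $z(t)=\lambda_0\zeta(t)$.

**Lemma 2.** *For almost every $t$ there are sets $I,J$ of vertices of $\Omega_X,\Omega_Y$, all of them best replies at $z(t)$, and points $\theta_1\in\operatorname{conv}I$, $\theta_2\in\operatorname{conv}J$, such that*

$$x'=r(1+\omega)(\theta_1-X),\qquad y'=r(1-\omega)(\theta_2-Y),\tag{11}$$

*and, for all $\xi\in I$ and $\eta\in J$,*

$$\begin{aligned}\hat\psi'&=(\xi-X)^T(f_{XX}x'+f_{XY}y')-r(1+\omega)\psi,\\ \hat\chi'&=-(\eta-Y)^T(f_{YX}x'+f_{YY}y')-r(1-\omega)\chi.\end{aligned}\tag{12}$$

*If $\lambda_0=0$, then also*

$$\hat\psi=\theta_1^T(f_{XX}x+Gy)+\nu_X(x),\qquad\hat\chi=-\theta_2^T(G^Tx+f_{YY}y)+\nu_Y(y).\tag{13}$$

**Proof.** We treat the first player; the second is symmetric. For a vertex $\xi$, the functions $(\psi-\psi_\xi)/\lambda$ along the runs are nonnegative and uniformly Lipschitz. Along a further subsequence they converge uniformly to a function $\sigma_\xi$, which is either Lipschitz or identically $+\infty$. Put $I(t)=\{\xi:\sigma_\xi(t)=0\}$. This set is nonempty and consists of best replies at $z(t)$.

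Let $t$ be a point of differentiability of $\zeta$ and a Lebesgue point of $\omega$. In a fixed neighborhood of $t$, and in all sufficiently late runs, no vertex outside $I(t)$ is a best reply. The replies used there therefore lie in $\operatorname{conv}I(t)$. Summing (2) and passing to the limit, we obtain for small $b>0$

$$x(t+b)-x(t)+\int_t^{t+b}r(1+\omega)X\ \in\ \Big(\int_t^{t+b}r(1+\omega)\Big)\operatorname{conv}I(t).$$

Dividing by $b$ and letting $b\to0$ gives (11).

If $\sigma_\xi$ is finite, then $\psi_\xi/\lambda$ converges to $\hat\psi-\sigma_\xi$. This limit has derivative $\nabla\psi_\xi(z)^T\zeta'$, because $\nabla\psi_\xi$ converges uniformly along the runs and $z'/\lambda$ converges weakly*. Also $\sigma_\xi'=0$ almost everywhere on $\{\sigma_\xi=0\}$. Hence $\hat\psi'=\nabla\psi_\xi(z)^T\zeta'$ for $\xi\in I(t)$. Since $f_X^T(\theta_1-X)=\psi$, this is (12).

If $\lambda_0=0$, then $I(t)\subset F_X$, and the limit of $\psi_\xi/\lambda$ is given by (10). Averaging over $I(t)$ with the weights of $\theta_1$ gives (13). ∎

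Define $A,B,C$ by (3) with these $\theta_1,\theta_2$. Averaging (12) yields

$$\hat\psi'=r\big[(1+\omega)(A-\psi)+(1-\omega)B\big],\qquad\hat\chi'=-r\big[(1-\omega)(C+\chi)+(1+\omega)B\big].$$

The term $B$ cancels in $(1+\omega)\hat\psi'+(1-\omega)\hat\chi'$. With $\Lambda=H-A+C\ge0$ we obtain

$$\hat H'+\omega\hat D'\le-(1-a)^2r\Lambda,\qquad|\hat D'/r-2B|\le2\Lambda.\tag{14}$$

The next lemma is the main use of polyhedrality. It says that $B$ takes only finitely many values, up to an error bounded by the dissipation $\Lambda$.

**Lemma 3.** *There are a finite set $S\subset\mathbb R$ containing $0$ and a constant $c_1$, common to all limit motions, such that almost everywhere*

$$\operatorname{dist}(\hat D'/r,\,S)\le c_1\Lambda.$$

**Proof.** For nonempty sets of vertices $I,J$, let $g$ be the restriction of $\theta_1^TG\theta_2$ to $\operatorname{aff}I\times\operatorname{aff}J$. Its gradient is the affine map

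$$\nabla g=(\Pi_IG\theta_2,\ \Pi_JG^T\theta_1),$$

where $\Pi_I,\Pi_J$ are the orthogonal projections onto the spans of $I-I$ and $J-J$.

If $g$ has critical points, they form an affine set on which $g$ has a constant value $g_{IJ}$. The distance to this set is at most $c|\nabla g|$. Since $g$ is quadratic,

$$|g-g_{IJ}|\le c|\nabla g|^2.\tag{15}$$

If $g$ has no critical point, then $|\nabla g|$ is bounded away from zero, and (15) holds on $\operatorname{conv}I\times\operatorname{conv}J$ with $g_{IJ}=0$. Let $S$ consist of $0$ and the finitely many numbers $2g_{IJ}$.

Now take $I,J,\theta_1,\theta_2$ from Lemma 2. The left side of (12) does not depend on $\xi\in I$, so

$$\Pi_I\big[(1+\omega)f_{XX}u+(1-\omega)f_{XY}v\big]=0.$$

Semidefiniteness gives $|f_{XX}u|^2\le c|A|$, and the Lipschitz condition gives $|f_{XY}v-G\theta_2|\le c|z|$. Together with the same estimates for $J$ and Lemma 1, this yields

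$$|\nabla g(\theta_1,\theta_2)|^2\le c(|A|+C+|z|^2)\le c\Lambda,\qquad|B-g(\theta_1,\theta_2)|\le c|z|\le c\Lambda.$$

It remains to apply (15) and the second inequality of (14). ∎

**4°.** We now turn to the rule (5)–(7). Fix $d>0$ so small that

$$3d\le a,\qquad2dc_1\le(1-a)^2,\qquad d\|G\|<\kappa^2,\qquad S\cap(-4d,4d)=\{0\}.\tag{16}$$

Put $T=3/d^2$ and $N=\lceil T/h\rceil$.

**Lemma 4.** *There is $\varepsilon_0\in(0,1/2]$ such that, for $h\le\varepsilon_0$, every run and every $k\ge0$:*

*(a) $R_j\le2R_k$ for $k\le j\le k+N$;*

*(b) if $\nu(z_k)\le\varepsilon_0R_k$, then $R_{k+N}\le(1-\varepsilon_0)R_k$.*

**Proof.** The threshold moves in the direction of $D(z_k)$, by at most 1 per step. Hence $|Z_k|\le\max_\Omega|D|+1$, and the $R_k$ are uniformly bounded. Moreover,

$$|R_{k+1}-R_k|\le c\tau_k\le chR_k.\tag{17}$$

If $R_k=0$, the process is stationary and there is nothing to prove.

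Suppose that one of (a), (b) fails for a sequence of values $\varepsilon_0\to0$. Take the corresponding segments of $N$ steps, and let $\lambda$ be the value of $R$ at the start of each. By (17), $R/\lambda$ is uniformly Lipschitz and lies between two positive constants. By Lemma 1 and (6), $z/\lambda$ and $Z/\lambda$ are bounded. We may also assume that the initial phases of the wave $s_k$ converge.

A subsequence therefore gives a limit motion with

$$\hat R=\hat H+a|\hat e|,\qquad\hat e=\hat D-\hat Z,\qquad\hat R(0)=1,\qquad r=\min(1/\lambda_0,\hat R),$$

$$\hat Z'=r\mu,\qquad\mu=\omega-ds(t),\qquad s(t)=(-1)^{\lfloor d^2t+t_0\rfloor},$$

where $1/0=\infty$. By (5), $\omega=a\operatorname{sign}\hat e$ almost everywhere on $\{\hat e\ne0\}$. On $\{\hat e=0\}$ we have $\hat e'=0$ almost everywhere. Thus $(a|\hat e|)'=\omega\hat e'$, and (14) gives

$$\hat R'=\hat H'+\omega\hat D'-r\omega\mu\le-r\big[(1-a)^2\Lambda+\mu^2-d|\mu|\big].$$

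Where $|\mu|\ge2d$, we have $d|\mu|\le\mu^2/2$. Where $|\mu|<2d$, we have $|\omega|<a$, so almost everywhere $\hat e=0$ and $\hat D'/r=\mu$. By (16), the point of $S$ nearest to $\mu$ is then $0$, and Lemma 3 gives $d|\mu|\le dc_1\Lambda\le(1-a)^2\Lambda/2$. In both cases

$$\hat R'\le-\frac r2\big[(1-a)^2\Lambda+\mu^2\big].\tag{18}$$

In particular $\hat R\le1$, so the failing assertion is not (a). It is therefore (b), which gives $\nu(\zeta(0))=0$ and $\hat R(T)\ge1$.

By (18), $\hat R\equiv1$ and $\Lambda=\mu=0$ almost everywhere. From $\mu=0$ we get $\omega=ds(t)$, hence $\hat e\equiv0$ and $\hat H\equiv1$. We also get that $\hat D=\hat Z$ is constant. From $\Lambda=0$ we get $\lambda_0=\lambda_0\hat H=H=0$, so $r\equiv1$. We also get $A=C=0$, so $f_{XX}\theta_1=0$ and $f_{YY}\theta_2=0$.

The velocities (11) now lie in $L$, so $\nu_X(x)=\nu_Y(y)=0$ throughout. Equations (13) reduce to $\hat\psi=\theta_1^TGy$ and $\hat\chi=-x^TG\theta_2$. This gives an analogue of the virial identity of mechanics:

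$$(x^TGy)'=(1+\omega)\hat\psi-(1-\omega)\hat\chi=\hat D+ds(t).\tag{19}$$

The interval $[0,T]$ contains two consecutive intervals of length $1/d^2$ on which $s$ takes opposite constant values. On one of them $s\hat D\ge0$, and there $x^TGy$ changes by at least $1/d$.

On the other hand, $|\zeta|\le\hat H/\kappa=1/\kappa$. So $x^TGy$ cannot change by more than $\|G\|/\kappa^2$, which is less than $1/d$ by (16). This contradiction proves the lemma. ∎

**Proof of Theorem 1.** By Lemma 1 it suffices to estimate $H_k$, and $H_k\le R_k$.

If $z^*$ is interior, then $\nu\equiv0$. Lemma 4 gives $R_k\le2(1-\varepsilon_0)^{\lfloor k/N\rfloor}R_0$. Since $R_0=H_0$ and $hN\le T+1$, this is (9).

In general, consider first the preliminary steps. Their limit motions have $\lambda=r=1$ and $\omega=a$. The function $V=H+aD$ satisfies $(1-a)H\le V\le2H$, and (14) gives $V'\le-(1-a)^2V/2$. Hence there is $T_0$ such that $H(z(T_0))\le\delta/2$ for all such motions.

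It follows that, for all sufficiently small $h$, any $\lceil T_0/h\rceil$ consecutive preliminary steps end at a point with $H\le\delta$. Otherwise a sequence of counterexamples would have a limit motion with $H(z(T_0))\ge\delta$.

After the first $\lceil T_0/h\rceil$ preliminary steps, the remaining ones therefore use replies in $F_X,F_Y$. Each of them multiplies $\nu$ by at most $1-(1-a)h$. Thus, for $hM\ge T_0+1$,

$$R_0=H_0\le\delta,\qquad\nu_0:=\nu(z_0)\le c_2e^{-(1-a)hM}.\tag{20}$$

Choose $T_1\ge T_0+1$ with $2c_2e^{-(1-a)T_1}\le\varepsilon_0\delta$. For $hM<T_1$, inequality (8) holds with a large $K$, since $H$ is bounded. For $hM\ge T_1$ we show by induction on $l$ that

$$\nu(z_{lN})\le\nu_0,\qquad R_{lN}\le\max\{(1-\varepsilon_0)^l\delta,\ 2\nu_0/\varepsilon_0\}\le\delta.\tag{21}$$

For $l=0$ this follows from (20). Suppose it holds for $l$. By Lemma 4(a), $H\le2\delta$ during the next $N$ steps. The replies then lie in $F_X,F_Y$, and $\nu$ does not increase. If $\nu(z_{lN})\le\varepsilon_0R_{lN}$, Lemma 4(b) gives $R_{(l+1)N}\le(1-\varepsilon_0)R_{lN}$. Otherwise $R_{lN}<\nu_0/\varepsilon_0$, and Lemma 4(a) gives $R_{(l+1)N}\le2\nu_0/\varepsilon_0$.

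This proves (21). Together with (20) and Lemma 4(a), it gives (8). ∎

**Proof of the Corollary.** Proceed in stages $l=2,3,\dots$ In stage $l$, take in turn all pairs of integers $i,j\ge1$ with $i+j\le l$. For each pair, start the method of 2° at the current point with

$$d=2^{-i},\qquad h=2^{-j},\qquad M=2^{l-i-j},$$

and make $M$ preliminary and $M$ further steps. Stage $l$ takes at most $2^{l+1}$ steps, so it ends within $2^{l+2}$ steps in total.

Fix a pair $(i,j)$ to which Theorem 1 applies. For large $k$, the first $k$ steps contain a complete run for this pair with $M\ge2^{-i-j-3}k$. Since (8) holds for every initial point, the gap at the end of that run is at most $2Ke^{-\gamma hM}$. ∎

**5°.** Let the steps in (2) now be arbitrary. They may depend on the whole history and on complete knowledge of $f$. We show first that the ratio must vary.

**Theorem 2.** *Consider a matrix game with a unique solution in which $X^*$ is not pure. Let the replies be pure, let $H_0>0$, and let $\beta_k=\rho\alpha_k$ for a fixed $\rho>0$. Then there is $b>0$, independent of the steps, such that $H_k\ge b/(k+1)$ for all $k$.*

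**Proof.** Keep the origin at $z^*$, and subtract the value of the game from $f$. Put

$$p_k=\max_Xf(X,Y_k)\ge0,\qquad q_k=-\min_Yf(X_k,Y)\ge0,\qquad w_k=f(\theta_{1k},\theta_{2k}).$$

Then $H_k=p_k+q_k$. Testing the new point against the old replies gives

$$p_{k+1}\ge(1-\beta_k)p_k+\beta_kw_k,\qquad q_{k+1}\ge(1-\alpha_k)q_k-\alpha_kw_k.$$

For $W_k=p_k+\rho q_k$ the terms with $w_k$ cancel:

$$W_{k+1}\ge(1-\beta_k)p_k+\rho(1-\alpha_k)q_k.\tag{22}$$

Let $\ell>0$ be the distance from $X^*$ to the nearest vertex. Lemma 1 at $(X_k,Y^*)$ gives $q_k\ge\kappa|X_k|$. By (2) and (22),

$$\kappa\ell\alpha_k\le q_{k+1}+(1-\alpha_k)q_k\le2W_{k+1}/\rho.$$

Hence $\max(\alpha_k,\beta_k)\le b_1W_{k+1}$, where $b_1$ depends only on the game and $\rho$. Now (22) gives $W_{k+1}\ge(1-b_1W_{k+1})W_k$. Therefore $W_k>0$ and $1/W_k\le1/W_0+b_1k$. ∎

Next, the estimate (9), which holds along the whole sequence, does not extend in general to boundary saddle points. Nor does it extend to the strictly convex sets considered in [1]. Part (a) below is the familiar zigzagging argument for conditional gradients; compare [17, 9].

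**Theorem 3.** *Let $\alpha_k,\beta_k\in[0,1)$ be arbitrary. Then $\sum_kH_k=\infty$ in each of the following cases:*

*(a) the saddle point is regular, $X^*$ is not a vertex, $X_0\notin F_X$, and the replies are vertices;*

*(b) $\Omega_X$ and $\Omega_Y$ are unit discs centered at $0$, $f=X^TY$, and $X_0,Y_0$ are linearly independent.*

**Proof.** Suppose that $\sum H_k<\infty$.

(a) With $\ell$ as above, $\ell\alpha_k\le|X_k|+|X_{k+1}|\le(H_k+H_{k+1})/\kappa$. Hence $\prod(1-\alpha_k)>0$. Since $\nu_X(X_{k+1})\ge(1-\alpha_k)\nu_X(X_k)$, the numbers $\nu_X(X_k)$ are bounded away from zero. This contradicts $X_k\to0$.

(b) Here $H=|X|+|Y|$, $\theta_1=Y/|Y|$ and $\theta_2=-X/|X|$. For $\Delta_k=\det(X_k,Y_k)$, formula (2) gives

$$\Delta_{k+1}=\Big[(1-\alpha_k)(1-\beta_k)+\frac{\alpha_k\beta_k}{|X_k||Y_k|}\Big]\Delta_k.$$

In particular, $X_k$ and $Y_k$ never vanish. Also $\alpha_k+\beta_k\le H_k+H_{k+1}$, so $\prod(1-\alpha_k)(1-\beta_k)>0$. Thus $|\Delta_k|$ is bounded away from zero, which contradicts $H_k\to0$. ∎

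**Remark.** The constants $h_0,K,\gamma$ come from compactness, and we make no claim about their dependence on the dimension. We do not know whether the Corollary extends to all matrix games with several solutions. Theorem 1 concerns the rule (5)–(7); it asserts nothing about the sign rule with line search used in [1].
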